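\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{note}{Note}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Identification and Minimax Estimation in a Correlated Random Coefficient Panel Model with Time-Varying Endogeneity}
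\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the average partial effect (APE) in a short linear panel with $d$ correlated random slopes, in which $k$ control variables account for time-varying endogeneity. \citet{l24} identifies the APE with $T\ge d+2$ periods under an invertibility condition, and estimates a trimmed version of it. We give a condition that is necessary and sufficient for identification, for every $T$. It shows that invertibility is not needed and that the minimal panel length is $d+1$. We then construct a closed-form estimator of the untrimmed APE for all $T\ge d+1$. With continuous regressors and a control function of smoothness $s>k/2$, its rate is $n^{-1/3}\log n$ for $T=d+1$, $\sqrt{\log n/n}$ for $T=d+2$, and $n^{-1/2}$ for $T\ge d+3$. All three rates are minimax, including the logarithms. For $s\le k/2$ we determine the minimax exponent. We also prove asymptotic normality for each of these panel lengths, allowing for estimated control variables.
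\end{abstract}

\section{Introduction}\label{sec:intro}

In a correlated random coefficient (CRC) panel model, each unit has its own intercept and slopes, and these may depend on the regressors in any way. The outcome equation is
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\mu_i+\alpha_i+\epsilon_{it},\qquad i\le n,\ t\le T,
\end{equation}
where $x_{it}\in\R^d$ and $T$ is fixed. The parameter of interest is the average partial effect (APE) $\theta=\E(\mu_i)$. Most of the literature takes the regressors to be strictly exogenous. \citet{l24} instead lets $\epsilon_{it}$ be correlated with the regressors of all periods, provided that its conditional mean is an unknown function of a vector of control variables $V_i\in\R^k$.

The main result of \citet[Result 4.1]{l24} identifies $\theta$ under three further conditions.\footnote{Result numbers refer to the version of that paper dated June 12, 2022.} The panel has $T\ge d+2$ periods, the unit-level least squares coefficients have finite means, and the conditional mean of the unit-level residual-maker matrix given $V_i$ is invertible. The accompanying estimator converges to the mean slope of the units whose regressor variation exceeds a fixed threshold, which in general differs from $\theta$. That paper closes with two open problems: to allow $T=d+1$, and to let the threshold vanish. We solve both and determine how far such results can go.

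Our first contribution is a necessary and sufficient condition for identification of any linear combination of $\theta$, for any $T$ (Result \ref{res:id}). It involves only the distribution of the regressors and the controls. None of the three conditions above is necessary. In particular, $T=d+1$ periods suffice under a local condition on the density of the regressors, and fewer periods never do. The argument uses no continuity or boundedness of the conditional mean of $\mu_i$. It rests on the observation that a wrong control function can force the implied slopes to have no finite mean.

Our second contribution is an estimator of $\theta$ itself, together with lower bounds. Let the regressors be continuously distributed and let the control function have H\"older smoothness $s$. The minimax rates are as follows (Results \ref{res:upper} and \ref{res:lower}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
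\begin{tabular}{lccc}
 & $T=d+1$ & $T=d+2$ & $T\ge d+3$\\ \hline\hline
$s>k/2$ & $n^{-1/3}\log n$ & $\sqrt{\log n/n}$ & $n^{-1/2}$\\
$s\le k/2$ & $n^{-s/(s+k)+o(1)}$ & $n^{-s/k+o(1)}$ & $n^{-s/k+o(1)}$\\ \hline
\end{tabular}
\end{center}
The estimator is asymptotically normal in the three cases of the first row, with slight undersmoothing in the first case (Results \ref{res:rootn} and \ref{res:irregular}). The root-$n$ result also requires less smoothness than the existing one. The rate conditions of \citet[Result 5.5]{l24} call for more than $2k$ derivatives, both of the control function and of the conditional mean of the residual-maker matrix. With a parametric first stage, we need smoothness above $\max(k/2,1)$ for the former and none for the latter. The threshold $k/2$ cannot be lowered.

There are limits to these results. For $s\le k/2$ the upper and lower bounds agree only in the exponent. We make no claim that the asymptotic variances are efficient. The conditions for estimation are stronger than those for identification, and we take the existence of valid control variables as given.

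\medskip
\textit{\textbf{Related literature.}}
The closest paper is \citet{l24}, from which we take the model and the plan of recovering the control function before the slopes. Under strict exogeneity, \citet{c92} and \citet{ab12} treat $T\ge d+2$. \citet{gp12} treat $T=d+1$ by learning time effects from units with nearly singular regressor matrices and trimming these units from the final average. Our estimator borrows this idea, as \citet{l24} suggested one might. \citet{su21}, \citet{py23} and \citet{cjr26} refine the approach of Graham and Powell. The last of these papers weakens the identification conditions to the existence of boundary limits and local boundedness of the conditional mean slope. It also obtains faster rates when that mean is smooth, which we do not assume. In all these papers the common parameter is finite dimensional. Here it is an unknown function of $k$ possibly estimated variables. \citet{li26} allows endogenous time-varying coefficients but relies on a sufficient statistic for the fixed effect, and \citet{lee26} obtains partial identification with general predetermined regressors.

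The threshold $k/2$ is familiar from average treatment effects; see \citet{r09}, \citet{ak21} and \citet{hm24}. Our upper bounds use the series methods of \citet{n97} and \citet{bcck15}. Our lower bound for $s\le k/2$ compares mixtures of local perturbations, as in \citet{r09}. It also randomizes the design density in order to match many moments, a device used by \citet{al26} for variance estimation.

\medskip
Section \ref{sec:model} presents the model and the idea of the argument. Section \ref{sec:assn} states and interprets the identifying conditions, and Section \ref{sec:id} gives the identification result. Section \ref{sec:est} covers estimation. Proofs are collected in the Appendix.

\section{Model \& Intuition}\label{sec:model}

We drop the index $i$ when possible. We write $|A|$ for the Euclidean or Frobenius norm, $\|A\|$ for the spectral norm, $\Span A$ for the column space, and $\e_l$ for the $l$th coordinate vector. Sample means are denoted by $\E_n$, and $\|A\|_n^2=\E_n|A|^2$. Let $X=(x_1,\dots,x_T)'$, let $Z$ collect the instruments, and set $m=T-1\ge1$. The data are $(y_i,X_i,Z_i)_{i\le n}$.

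\begin{assumption}\label{as:model}\
\begin{enumerate}[noitemsep,nolistsep]
\item $(X_i,Z_i,\mu_i,\alpha_i,\epsilon_i)$ is i.i.d., (\ref{eq:model}) holds, $\E|\mu|+\E|\epsilon|<\infty$ and $\E(\epsilon)=0$.
\item $V\in\R^k$ is an identified function of $(X,Z)$, and $\E(\epsilon_t|X,V)=f_t(V)$ for all $t$.
\end{enumerate}
\end{assumption}

This is Assumption 3.1 of \citet{l24}, together with existence of the APE. Given a law of $(y,X,Z)$, the \emph{identified set} of a parameter consists of its values under all distributions that satisfy Assumption \ref{as:model} and generate this law. The parameter is identified if this set is a point.

\subsection{First-Differencing}

Let $\dot y\in\R^m$ and $\dot X\in\R^{m\times d}$ be the first differences of $y$ and $X$. Let $g(V)$ and $\dot u$ be the first differences of $f_t(V)$ and of $\epsilon_t-f_t(V)$. Then
\begin{equation}\label{eq:diff}
\dot y=\dot X\mu+g(V)+\dot u,\qquad \E(\dot u|X,V)=0,\qquad \E\, g(V)=0 .
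\end{equation}
Put $\beta(X,V)=\E(\mu|X,V)$. Since $\E(|\dot y|\,|X,V)<\infty$ a.s., the data determine
\begin{equation}\label{eq:r}
r(X,V)=\E(\dot y|X,V)=\dot X\beta(X,V)+g(V).
\end{equation}
Let $Q$ be the Moore--Penrose inverse of $\dot X$, let $M=I-\dot XQ$, and let $\cM(v)=\E(M|V=v)$. The invertibility assumption (IA) of \citet{l24} states that $\cM(V)$ is nonsingular a.s.

\subsection{Two-Step Identification}

Under IA one solves $\E(M\dot y|V)=\cM(V)g(V)$ for $g$, and then recovers the slopes from (\ref{eq:r}). If $T=d+1$ and $\dot X$ is nonsingular, then $M=0$ and the first equation is empty.

To see what information remains, take $T=2$ and $d=1$. Any candidate $\tilde g$ reproduces $r$ when it is paired with the slope
$$\tilde\beta=\beta+\frac{g(V)-\tilde g(V)}{\dot X}.$$
Suppose that the density of $\dot X$ given $V$ is bounded below near zero. Then $1/\dot X$ is not conditionally integrable, so $\tilde\beta$ has no finite mean unless $\tilde g=g$. Only one candidate is therefore compatible with the existence of the APE.

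Suppose instead that $1/\dot X$ is conditionally integrable. Then $g$ is not identified. The APE still is when $\E(1/\dot X|V)$ is constant, because $g-\tilde g$ has mean zero. We will show that residual variation, non-integrability and this cancellation are the only sources of identification.

\section{Empirical Content of the Assumptions}\label{sec:assn}

\subsection{Rank and Balance Conditions}

For $e\in\R^m$, let $\rho(\dot X,e)=\inf\{|b|:\dot Xb=e\}$. This equals $|Qe|$ if $e\in\Span\dot X$ and $+\infty$ otherwise. It is the smallest change in slopes that mimics a shift $e$ in the control function. Fix a regular conditional law of $X$ given $V$, and define
\begin{equation}\label{eq:N}
N(v)=\big\{e\in\R^m:\ \E[\rho(\dot X,e)\,|\,V=v]<\infty\big\}.
\end{equation}
This is a linear subspace. Let $\Pi(v)$ be the orthogonal projection onto it, and let
$$q(v)=\E\big(Q\,\Pi(V)\,|\,V=v\big),$$
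which is finite by (\ref{eq:N}). Fix $c\in\R^d$. The conditions for identifying $c'\theta$ are the following.

\begin{assumption}[Rank]\label{as:rank}
$c\in\Span\dot X'$ a.s.
\end{assumption}

\begin{assumption}[Balance]\label{as:bal}
There is a constant $a\in\R^m$ such that $c'q(V)=a'\Pi(V)$ a.s.
\end{assumption}

Assumption \ref{as:rank} holds for all $c$ exactly when $\dot X$ has full column rank a.s. Assumption \ref{as:bal} holds trivially when $N(V)=\{0\}$ a.s.

\begin{result}\label{res:content}\
\begin{enumerate}[label=(\roman*),noitemsep,nolistsep]
\item $N(v)\subset\ker\cM(v)$, with equality if $\E(|Q|\,|V=v)<\infty$. Hence IA implies $N(V)=\{0\}$ a.s.
\item Let $T=d+1$. Suppose that, on a neighborhood of some singular matrix, the law of $\dot X$ given $V=v$ is bounded below by a positive multiple of Lebesgue measure. Then $N(v)=\{0\}$.
\item Let $T=d+1$, and suppose that $\det\dot X\ne0$ and $\E(|Q|\,|V)<\infty$ a.s. Then Assumption \ref{as:bal} holds if and only if $c'\E(\dot X^{-1}|V)$ is a.s.\ constant.
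\item Let $T\ge d+2$ and $x_t=(t,w_t')'$, where the differences of $(w_t)_{t\le T}$ have a joint density given $V$. Then $\cM(V)$ is singular a.s., but Assumptions \ref{as:rank} and \ref{as:bal} hold for every $c$.
\end{enumerate}
\end{result}

In (ii), the singular matrix, the neighborhood and the lower bound may all depend on $v$. Part (iii) applies when the regressors take finitely many values given the controls, as in a triangular system with finitely supported instruments. Such instruments can satisfy IA with $d+2$ periods, but with $d+1$ periods they suffice only under an exact restriction. Part (iv) is the model with unit-specific trends, which IA excludes at every panel length.

\begin{note}
\citet[Result 3.1]{l24} argues that IA is necessary for identifying $g$ by constructing alternative slopes. These slopes need not have a finite mean. The difference between $N(v)$ and $\ker\cM(v)$ records when they do not.
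\end{note}

\subsection{Example: Sequential Exogeneity}

Let $d=1$, $T=2$ and $x_2=\varphi x_1+V$ with $\varphi\ne1$. Suppose that $(\epsilon_1,V)$ is independent of $x_1$ and that $\epsilon_2$ is independent of $(x_1,V)$. This permits feedback from $\epsilon_1$ to $x_2$, and $V$ is a valid control. If $x_1$ has a positive continuous density on $\R$, then so does $\dot X=(\varphi-1)x_1+V$ given $V$. Result \ref{res:content}(ii) applies, and the result below identifies the APE from two periods. \citet[Section 3.4]{l24} uses at least three periods in this model.

\section{Identification Results}\label{sec:id}

\subsection{Main Result}

\begin{result}\label{res:id}
Let Assumption \ref{as:model} hold. For any $T\ge2$ and $c\in\R^d$, the effect $c'\theta$ is identified if and only if Assumptions \ref{as:rank} and \ref{as:bal} hold. More precisely:
\begin{enumerate}[label=(\roman*),noitemsep,nolistsep]
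\item For almost every $v$ there is a unique $g^\perp(v)\in N(v)^\perp$ such that
$$\E\big[\rho\big(\dot X,\,r(X,V)-g^\perp(v)\big)\,\big|\,V=v\big]<\infty ,$$
and it equals $(I-\Pi(v))g(v)$.
\item If both assumptions hold, then
\begin{equation}\label{eq:formula}
c'\theta=\E\Big\{\E\big[c'Q\big(r(X,V)-g^\perp(V)\big)\,\big|\,V\big]+a'g^\perp(V)\Big\}.
\end{equation}
\item If either assumption fails, the identified set of $c'\theta$ is $\R$.
\end{enumerate}
\end{result}

Formula (\ref{eq:formula}) averages out $\dot u$ before multiplying by $Q$. For this reason it needs no moments of $Q\dot u$ or $Qg(V)$.

\subsection{Minimum Number of Periods}

\begin{corollary}\label{cor:T}
Let Assumption \ref{as:model} hold. If $\dot X$ has full column rank and $N(V)=\{0\}$ a.s., then $g$, $\beta$ and $\theta$ are identified, and so is $\E(\alpha)$ if $\alpha$ is required to be integrable. If $T\le d$, then $\theta$ is never identified.
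\end{corollary}

By Result \ref{res:content}(i), the corollary contains Result 4.1 of \citet{l24}. By Result \ref{res:content}(ii), it also shows that the minimal panel length is exactly $d+1$.

\section{Estimation}\label{sec:est}

\subsection{Definition of the estimator}

From now on $T\ge d+1$. Let $\sigma$ be the smallest of the $d$ singular values of $\dot X$. For $h\ge0$, let $M^h$ be the orthogonal projection onto the eigenspaces of $\dot X\dot X'$ with eigenvalues at most $h^2$, and let $Q^h=Q(I-M^h)$. Thus $M^0=M$ and $Q^0=Q$. The singular value decomposition gives
\begin{equation}\label{eq:svd}
\|M^h\dot X\|\le h,\quad \|I-Q^h\dot X\|\le\1(\sigma\le h),\quad \|Q^h\|\le\frac1{\max(\sigma,h)},\quad Q^hM^h=Q^hM=0 .
\end{equation}
We learn $g$ from the directions in which the slopes have little or no effect on $\dot y$. Set
$$(S,\pi)=(M,1)\ \text{ if }T\ge d+2,\qquad (S,\pi)=(M^h,h)\ \text{ if }T=d+1 .$$

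We take the support of $V$ to be $[0,1]^k$; any other rectangle can be used in its place. Let $p=(p_1,\dots,p_K)'$ be $\sqrt K$ times the tensor-product B-splines of a fixed degree, at least $s$, on a uniform grid of this cube. The boundary pieces are continued polynomially outside the cube. Let $P(v)=p(v)'\otimes I_m$, and let $\hat V_i$ estimate $V_i$. Our estimator is
\begin{equation}\label{eq:est}
\hat\gamma=\arg\min_{\gamma\in\R^{mK}}\sum_{i=1}^n\big|S_i\big(\dot y_i-P(\hat V_i)\gamma\big)\big|^2,\qquad
\hat\theta=\frac1n\sum_{i=1}^nQ_i^h\big(\dot y_i-P(\hat V_i)\hat\gamma\big).
\end{equation}
We set $\hat\theta=0$ if the minimizer is not unique. \citet{l24} estimates $\cM$ and $\cM g$ by separate regressions. The single regression in (\ref{eq:est}) approximates only $g$, so $\cM$ need not be smooth.

\begin{assumption}\label{as:est} For some constants $B$ and $s>0$:
\begin{enumerate}[noitemsep,nolistsep]
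\item $\sigma>0$ a.s., $\E|\mu|^2\le B$, $\E(\dot u|X,Z)=0$ and $\E(|\dot u|^2|X,Z)\le B$.
\item $V$ has a density on $[0,1]^k$ with values in $[1/B,B]$.
\item $g$ extends to a function on $\R^k$ with H\"older-$s$ norm at most $B$.\footnote{That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, and those of the highest order are H\"older continuous with exponent $s+1-\lceil s\rceil$ and constant $B$.}
\item If $T\ge d+2$, then $\cM(V)\succeq I/B$. If $T=d+1$, then $tI/B\preceq\E(M^t|V)\preceq BtI$ for $0<t\le1$.
\item The $\hat V_i$ are functions of $(X_j,Z_j)_{j\le n}$, and $\max_i|\hat V_i-V_i|=\OP(\Delta_n)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:tail}
$\E(|\mu|^2|X,Z)\le B$, and $\Pb(\sigma\le t|V)\le Bt^{T-d}$ for all $t>0$.
\end{assumption}

The tail bound holds whenever $\dot X$ is bounded and has a uniformly bounded density given $V$; see the proof of Lemma \ref{lem:design}. Observed controls correspond to $\Delta_n=0$.

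\subsection{Consistency and optimal rates}

Let $\ell_n=\log n$ if $T=d+1$, and $\ell_n=1$ otherwise. Define $R_n$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
$R_n$ & $T=d+1$ & $T=d+2$ & $T\ge d+3$\\ \hline\hline
$s>k/2$ & $n^{-1/3}\log n$ & $\sqrt{\log n/n}$ & $n^{-1/2}$\\
$s\le k/2$ & $n^{-s/(s+k)}\log^3n$ & $n^{-s/k}\log^2n$ & $n^{-s/k}\log^2n$\\ \hline
\end{tabular}
\end{center}

\begin{result}\label{res:upper}
Let Assumptions \ref{as:model}, \ref{as:est} and \ref{as:tail} hold. Take $h=n^{-\min\{1/3,\,s/(s+k)\}}$ if $T=d+1$ and $h=n^{-1/4}$ otherwise, and take $K\asymp n\pi/\log^4n$. If $K^{1/k}\Delta_n\to0$, then
$$|\hat\theta-\theta|=\OP\big(R_n+\ell_n\Delta_n^{\min(s,1)}\big).$$
With observed controls, this bound is uniform over all distributions that satisfy the assumptions with the same constants.
\end{result}

For instance, if $k\ge2$ and $s\ge1$, a first stage with $\Delta_n=n^{-1/2}$ leaves the rate $R_n$ unchanged.

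To assess optimality we use a class with continuous regressors and observed controls. Under $\Pb_0$, let $\dot X$ be uniform on $\{|\dot X|\le1\}$ and let $V$ be independent and uniform on $[0,1]^k$. Fix $B\ge4$. The class $\cP$ consists of the distributions that satisfy Assumption \ref{as:model} with $V$ observed, and the following three conditions:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $(\dot X,V)$ has a density with respect to $\Pb_0$ with values in $[1/B,B]$;
\item $\E(\dot u|X,Z)=0$ and $\E(|\mu|^2+|\dot u|^2\,|X,Z)\le B$;
\item $g$ satisfies Assumption \ref{as:est}(3).
\end{enumerate}

\begin{result}\label{res:lower}\
\begin{enumerate}[label=(\roman*),noitemsep,nolistsep]
\item The estimator of Result \ref{res:upper} satisfies $|\hat\theta-\theta|=\OP(R_n)$ uniformly over $\cP$.
\item If $s>k/2$, there is $c_0>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\Pb\in\cP}\ \Pb\big(|\tilde\theta-\theta|\ge c_0R_n\big)\ge\tfrac14,$$
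where the infimum is over all estimators.
\item If $s\le k/2$, the same inequality holds with $n^{-\gamma}R_n$ in place of $c_0R_n$, for every $\gamma>0$.
\end{enumerate}
\end{result}

Thus at $T=d+2$, the shortest panel allowed by \citet{l24}, no estimator of the APE is root-$n$ consistent uniformly over $\cP$. At $T=d+1$, knowledge of $g$ would allow the rate $n^{-1/3}$, so the additional logarithm is a cost of estimating $g$. The exponent $s/(s+k)$ has a simple origin. About $nh$ units are informative about $g$, and their controls lie about $(nh)^{-1/k}$ apart. The interpolation error $(nh)^{-s/k}$ is then balanced against the bias $h$.

\subsection{Asymptotic normality}

Write $\Gamma_n=\sqrt{K\log n/(n\pi)}+K^{1/k}\Delta_n$.

\subsubsection{The regular case}

At the root-$n$ rate, estimation of the controls affects the limit. We use the following condition.

\begin{assumption}\label{as:first}
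$\|\hat V-V\|_n=\OP(\delta_n)$. Moreover, for each square integrable $d\times k$ matrix function $\Phi(X,Z)$, there is a square integrable $\psi_\Phi(X,Z)$ with mean zero such that
$$\sqrt n\,\E_n[\Phi_n(V-\hat V)]=\sqrt n\,\E_n\psi_\Phi+\oP(1)$$
for every sequence of nonrandom functions $\Phi_n(X,Z)$ converging to $\Phi$ in $L^2$.
\end{assumption}

Lemma \ref{lem:first} verifies this condition for smooth parametric first stages. It also verifies it for the first stage of \citet{l24}, in which $v_t$ is the residual of a nonparametric regression on variables $\xi_t$. In that case $\psi_\Phi=\sum_t\E(\Phi_t|\xi_t)v_t$, where $\Phi_t$ is the block of $\Phi$ that multiplies $v_t$.

\begin{result}\label{res:rootn}
Let Assumptions \ref{as:model} and \ref{as:est} hold with $T\ge d+2$, and let $\E|Q|^2<\infty$. Take $h=0$, and choose $K$ with $\Gamma_n\to0$ and $\sqrt nK^{-s/k}\to0$. If the controls are estimated, suppose also that $s>1$, that Assumption \ref{as:first} holds, and that
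$\sqrt n\,\delta_n\big(\Gamma_n+\Delta_n^{\min(s-1,1)}\big)\to0$. Then
$$\sqrt n(\hat\theta-\theta)\to^d\mathcal N\Big(0,\ \Var\big(\mu+\tilde Q\dot u+\psi_\Phi\big)\Big),$$
where $\tilde Q=Q-\E(Q|V)\cM(V)^{-1}M$ and $\Phi=\tilde Q\,\partial g(V)/\partial V'$. With observed controls, the term $\psi_\Phi$ is absent.
\end{result}

The condition $\E|Q|^2<\infty$ follows from Assumption \ref{as:tail} when $T\ge d+3$. An admissible $K$ exists for every $s>k/2$ if the controls are observed, and for every $s>\max(k/2,1)$ if $\delta_n=\Delta_n=n^{-1/2}$.

\begin{note}
Multiplying $Q$ by a fixed trimming indicator gives, by the same proof, the influence function found by \citet{l24} for the trimmed mean of the slopes. In the notation of that paper, its Result 5.5 assumes $b_2(K)^2\Delta_n=o(n^{-1/4})$ and $\sqrt nK^{-\gamma_2}\to0$, where $b_2(K)^2\gtrsim K$ and $\Delta_n\ge n^{-1/2}$. These conditions force $K=o(n^{1/4})$ and an approximation exponent $\gamma_2>2$ for both $\cM$ and $\cM g$. On H\"older classes this means more than $2k$ derivatives.
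\end{note}

\subsubsection{The irregular cases}

Define $A=\E[Q^hP(V)]$, $G=\E[P(V)'SP(V)]$ and $w=Q^h-AG^{-1}P(V)'S$. Let $\omega_n^2$ equal $1/h$ if $T=d+1$, $\log n$ if $T=d+2$, and $1$ if $T\ge d+3$.

\begin{result}\label{res:irregular}
Let Assumptions \ref{as:model}, \ref{as:est} and \ref{as:tail} hold with $s>k/2$ and $T\in\{d+1,d+2\}$. Take $h=n^{-1/3}/\log n$ if $T=d+1$ and $h=n^{-1/4}$ if $T=d+2$, and take $K\asymp n\pi/\log^4n$. Suppose that
\begin{enumerate}[noitemsep,nolistsep]
\item $\E(\dot u\dot u'|X,Z)\succeq I/B$ and $\E(|\dot u|^4|X,Z)\le B$;
\item $\liminf_n\E|c'Q^h|^2/\omega_n^2>0$;
\item $\ell_nK^{1/k}\Delta_n\to0$ and $\ell_n\Delta_n^{\min(s,1)}=o(\omega_n/\sqrt n)$.
\end{enumerate}
Then, with $\varsigma_n^2=\E(c'w\dot u)^2$,
$$\sqrt n\,c'(\hat\theta-\theta)/\varsigma_n\to^d\mathcal N(0,1).$$
If $T=d+2$, then moreover $\varsigma_n^2\asymp\log n$ and $\varsigma_n^2/\E(c'Q^h\dot u)^2\to1$.
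\end{result}

Condition 2 holds on $\cP$ for all $c\ne0$, by Lemma \ref{lem:design}. Condition 3 holds if $k\ge2$ and $\Delta_n=n^{-1/2}$. The last statement says that when $T=d+2$, estimating $g$ and $V$ has no first-order effect on the variance.

\begin{note}
Confidence intervals can be formed without estimating $\varsigma_n$, as in \citet{im10}. Split the sample into a fixed number $J\ge2$ of equal groups, and compute $c'\hat\theta$, including the first stage, within each group. The $J$ estimates are i.i.d. By the continuous mapping theorem, their $t$-statistic for $c'\theta$ converges to Student's law with $J-1$ degrees of freedom. This holds under Result \ref{res:irregular}, and under Result \ref{res:rootn} when the limiting variance is positive.
\end{note}

\section{Conclusion}

In the CRC panel model with a control function, a rank condition and a balance condition together characterize identification of the APE. They can hold with $d+1$ periods and without invertibility. The untrimmed APE can be estimated by one least squares regression followed by an average. With continuous regressors, this estimator attains the minimax rate when $s>k/2$ and the minimax exponent for every $s$.

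Two questions remain. One is the exact subpolynomial factor in the rate when $s\le k/2$. The other is how much smoothness of $\beta$ improves the rate at $T=d+1$ when the control function is nonparametric.

\appendix

\section{Proofs of Results in Sections \ref{sec:assn} and \ref{sec:id}}

We first check that $\Pi$ is measurable. By Tonelli's theorem, $\{(v,e):e\in N(v)\}$ is a Borel set. Projections of Borel sets are universally measurable. Hence, for each $x$, the map $v\mapsto\operatorname{dist}(x,N(v))^2=x'(I-\Pi(v))x$ is measurable for the completed law of $V$. By polarization, $\Pi$ agrees a.s.\ with a Borel function.

\begin{proof}[Proof of Result \ref{res:content}]
(i) We have $e'\cM(v)e=\E(|Me|^2|V=v)$. So $e\in\ker\cM(v)$ if and only if $e\in\Span\dot X$ a.s.\ given $V=v$. Membership in $N(v)$ requires in addition that $\E(|Qe|\,|V=v)<\infty$.

(ii) Fix $e\ne0$. We may take the neighborhood to be open. It contains a matrix $D_0$ of rank $d-1$ with $e\notin\Span D_0$. To find one, first perturb the singular values of the given singular matrix to make its rank exactly $d-1$. Then, if necessary, multiply on the left by a matrix close to $I$ that moves the column space off $e$.

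The adjugate $\adj(D_0)$ has rank one and kernel $\Span D_0$. Therefore $\adj(D_0)e\ne0$, and the gradient of the determinant at $D_0$ is nonzero. For nonsingular $D$ near $D_0$,
$$|D^{-1}e|=\frac{|\adj(D)e|}{|\det D|}\ge\frac{|\adj(D_0)e|}{2|\det D|}.$$
Taking $\det D$ as one of the local coordinates shows that the right side has infinite Lebesgue integral on every neighborhood of $D_0$. Thus $e\notin N(v)$.

(iii) Here $\Pi(V)=I$ and $q(V)=\E(\dot X^{-1}|V)$.

(iv) Write $\dot X=(1_m,\dot W)$, where $1_m$ is the vector of ones. This matrix has full column rank a.s., and $Q1_m=\e_1$. Hence $1_m\in N(V)\subset\ker\cM(V)$. If $e\notin\Span1_m$, then $(e,1_m,\dot W)$ has rank $d+1$ for Lebesgue-almost every $\dot W$, because $m\ge d+1$. So $N(V)=\Span1_m$, $\Pi(V)=1_m1_m'/m$ and $q(V)=\e_11_m'/m$. Take $a=c_11_m/m$.
\end{proof}

\begin{proof}[Proof of Result \ref{res:id}]
(i) The function $\rho(\dot X,\cdot)$ is symmetric and subadditive, and $\rho(\dot X,\dot X\beta)\le|\beta|$. Also $\E(|\beta|\,|V=v)<\infty$ for almost every $v$. For such $v$ and every $e$, equation (\ref{eq:r}) therefore gives
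$$\E[\rho(\dot X,r-e)|V=v]<\infty\iff g(v)-e\in N(v).$$
The only such $e$ in $N(v)^\perp$ is $(I-\Pi(v))g(v)$.

(ii) Assumption \ref{as:rank} gives $c'Q\dot X=c'$. So $c'Q(r-g^\perp)=c'\beta+c'Q\Pi g$, which is integrable conditionally on $V$. By Assumption \ref{as:bal}, the expression in braces in (\ref{eq:formula}) equals
$$\E(c'\beta|V)+a'\Pi(V)g(V)+a'g^\perp(V)=\E(c'\beta|V)+a'g(V).$$
Its mean is $c'\theta$. Every object on the right of (\ref{eq:formula}) is determined by the law of the data, so $c'\theta$ is identified.

(iii) It suffices to find integrable functions $\lambda(X,V)\in\R^d$ and $e(V)\in\R^m$ such that
\begin{equation}\label{eq:null}
\dot X\lambda=e(V)\ \text{a.s.},\qquad\E\,e(V)=0,\qquad c'\E\lambda\ne0 .
\end{equation}
Indeed, for any $\tau\in\R$ set
$$\tilde\mu=\mu+\tau\lambda,\qquad\tilde\alpha=\alpha-\tau x_1'\lambda,\qquad\tilde\epsilon_t=\epsilon_t-\tau\sum_{j<t}e_j(V).$$
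Since $(x_t-x_1)'\lambda=\sum_{j<t}e_j(V)$, the outcomes are unchanged. Assumption \ref{as:model} continues to hold, and $c'\E\tilde\mu$ ranges over $\R$ as $\tau$ does.

If Assumption \ref{as:rank} fails, take $e=0$ and $\lambda=(I-Q\dot X)c$. Then $\lambda$ is bounded, $\dot X\lambda=0$, and $c'\E\lambda=\E|\lambda|^2>0$.

It remains to show that if (\ref{eq:null}) has no solution, then Assumption \ref{as:bal} holds. Let $\mathcal L$ be the vector space of functions $e$ with $e(V)\in N(V)$ a.s.\ and $\E|e(V)|+\E|Qe(V)|<\infty$. For $e\in\mathcal L$, the function $\lambda=Qe(V)$ satisfies $\dot X\lambda=e(V)$. So the linear functional $e\mapsto\E[c'Qe(V)]$ on $\mathcal L$ vanishes on the common kernel of the $m$ functionals $e\mapsto\E\,e_j(V)$. It is therefore a linear combination of them: for some $a\in\R^m$,
\begin{equation}\label{eq:dual}
\E[c'Qe(V)]=a'\E\,e(V)\qquad\text{for all }e\in\mathcal L .
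\end{equation}
Put $z(V)=q(V)'c-\Pi(V)a$. Since $q=q\Pi$, we have $z(V)\in N(V)$. Let $F_j$ be the event $\E(|Q\Pi(V)|\,|V)\le j$. The function $z\1_{F_j}$ is bounded and belongs to $\mathcal L$. Inserting it in (\ref{eq:dual}) gives $\E[|z(V)|^2\1_{F_j}]=0$. As $\Pb(F_j)\to1$, we obtain $z(V)=0$ a.s., which is Assumption \ref{as:bal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:T}]
Under the stated conditions $g=g^\perp$, $\beta=Q(r-g)$ and $\theta=\E\beta$. If $\alpha$ is integrable, then $\E\alpha=\E[\E(y_1|X,V)-x_1'\beta]$. If $T\le d$, then $\dot X$ has rank less than $d$, so Assumption \ref{as:rank} fails for some coordinate vector.
\end{proof}

\section{Proofs of Results \ref{res:upper}, \ref{res:rootn} and \ref{res:irregular}}

Throughout, $C$ is a constant that does not depend on $n$ and may change between lines.

\subsection{The estimator as a weighted average}

Let $b\asymp K^{-1/k}$ be the mesh of the grid. We use three standard properties of B-splines \citep[Chapters 4, 6 and 12]{s07}.
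\begin{enumerate}[label=(S\arabic*),noitemsep]
\item The eigenvalues of $\int_{[0,1]^k}pp'$ lie in $[1/C,C]$.
\item There are sets $I_j$ of volume at most $C/K$, with $\sum_j\1_{I_j}\le C$, such that for $v\in[0,1]^k$ and $|\tilde v-v|\le b$,
$$|p_j(\tilde v)|\le C\sqrt K\,\1_{I_j}(v),\qquad|p_j(\tilde v)-p_j(v)|\le C\sqrt K\,b^{-1}|\tilde v-v|\,\1_{I_j}(v).$$
\item There is $\gamma^*$ with $|g-P\gamma^*|\le Cb^s$ on $[-b,1+b]^k$.
\end{enumerate}
The last two properties extend from the unit cube to the larger one for the following reason. The supremum of a polynomial of fixed degree on a threefold enlarged cell is at most $C$ times its supremum on the cell. For (S3), apply this to the difference between the spline piece and a Taylor polynomial of $g$.

We also use Rudelson's inequality \citep[Lemma 6.2]{bcck15}. For i.i.d.\ positive semidefinite $J\times J$ matrices $U_i$ with $J\ge2$ and $\|U_i\|\le u$,
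\begin{equation}\label{eq:rud}
\E\|\E_nU-\E U\|\le C\Big(\sqrt{u\|\E U\|\log J/n}+u\log J/n\Big).
\end{equation}

Write $P=P(V)$ and $\hat P=P(\hat V)$. Let $\hat A=\E_n(Q^h\hat P)$, $\hat G=\E_n(\hat P'S\hat P)$ and $W=Q^h-\hat A\hat G^{-1}\hat P'S$. When $\hat G$ is invertible,
\begin{equation}\label{eq:balance}
\hat\theta=\E_n(W\dot y),\qquad\E_n(W\hat P)=0 .
\end{equation}

\begin{lemma}\label{lem:w}
Let Assumptions \ref{as:model} and \ref{as:est} hold. Let $\ell,\omega\ge1$ be sequences with $\E[\E(|Q^h|\,|V)^2]\le C\ell^2$ and $\E|Q^h|^2\le C\omega^2$. Suppose that $\Gamma_n\to0$ and $\omega^2K/n\to0$. Then $\hat G$ is invertible with probability tending to one, and
\begin{enumerate}[label=(\alph*),noitemsep,nolistsep]
\item $\E|w-Q^h|^2\le C\ell^2/\pi$ and $|w-Q^h|\le C\ell\sqrt K/\pi$;
\item $\|W-w\|_n=\OP\big((\ell\,\Gamma_n+\omega\sqrt{K/n})/\sqrt\pi\big)$;
\item $\|W-Q^h\|_n=\OP(\ell/\sqrt\pi)$, $\E_n|W-Q^h|=\OP(\ell)$ and $\E_n|W|=\OP(\ell)$.
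\end{enumerate}
\end{lemma}

\begin{proof}
We work on the event $\max_i|\hat V_i-V_i|\le b$, whose probability tends to one.

\emph{Step 1: the matrix $\hat G$.} By Assumption \ref{as:est} and (S1), the eigenvalues of $G$ lie in $[\pi/C,C\pi]$. Since $\|P'SP\|\le CK$, inequality (\ref{eq:rud}) gives $\|\E_n(P'SP)-G\|=\OP(\pi\Gamma_n)$.

Let $\chi=\1(S\ne0)$. Then $\E(\chi|V)\le\tr\E(S|V)\le C\pi$. Apply (\ref{eq:rud}) to the diagonal matrix with entries $K\chi\1_{I_j}(V)$. This gives $\max_jK\E_n[\chi\1_{I_j}(V)]=\OP(\pi)$. Split $\gamma\in\R^{mK}$ into blocks $\gamma_j\in\R^m$. By (S2),
$$|S(\hat P-P)\gamma|^2\le Cb^{-2}|\hat V-V|^2\sum_j|\gamma_j|^2K\chi\1_{I_j}(V).$$
Consequently
\begin{equation}\label{eq:pert}
\sup_{|\gamma|=1}\|S(\hat P-P)\gamma\|_n=\OP(\sqrt\pi\,\Gamma_n).
\end{equation}
Since $\gamma'\hat G\gamma=\|S\hat P\gamma\|_n^2$, it follows that $\|\hat G-G\|=\OP(\pi\Gamma_n)$. In particular $\|\hat G\|=\OP(\pi)$ and $\|\hat G^{-1}\|=\OP(1/\pi)$.

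\emph{Step 2: the matrix $\hat A$.} Let $U_j=\sqrt K|Q^h|\1_{I_j}(V)$. Conditioning on $V$ and using the Cauchy--Schwarz inequality,
$$\sum_j(\E U_j)^2\le\sum_jK\,\Pb(V\in I_j)\,\E\big[\E(|Q^h|\,|V)^2\1_{I_j}(V)\big]\le C\ell^2,\qquad\sum_j\E U_j^2\le CK\omega^2 .$$
The blocks of $Q^hP$ are $p_j(V)Q^h$. Hence $|A|\le C\ell$ and $\E|\E_n(Q^hP)-A|^2\le CK\omega^2/n$. Also $\sum_j(\E_nU_j)^2=\OP(\ell^2)$, so (S2) gives $|\hat A-\E_n(Q^hP)|=\OP(\ell\,\Gamma_n)$. With $\eta=\ell\,\Gamma_n+\omega\sqrt{K/n}$, we have shown that $|\hat A-A|=\OP(\eta)$.

\emph{Step 3: the weights.} Let $H=AG^{-1}$ and $\hat H=\hat A\hat G^{-1}$. Then $|H|\le C\ell/\pi$ and $\E|HP'S|^2=\tr(HGH')\le C\ell^2/\pi$. Together with $\|P\|\le C\sqrt K$, this proves (a). Next,
$$\hat H-H=(\hat A-A)\hat G^{-1}+H(G-\hat G)\hat G^{-1},$$
so $|\hat H-H|=\OP(\eta/\pi)$. Using (\ref{eq:pert}) row by row,
$$\|W-w\|_n\le|\hat H-H|\,\|\hat G\|^{1/2}+|H|\sup_{|\gamma|=1}\|S(\hat P-P)\gamma\|_n=\OP(\eta/\sqrt\pi).$$
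This is (b). The first claim in (c) follows from (a) and (b). Since $W-Q^h$ vanishes when $\chi=0$, we have $\E_n|W-Q^h|\le\|\chi\|_n\|W-Q^h\|_n=\OP(\ell)$. The last claim follows from $\E|Q^h|\le C\ell$.
\end{proof}

By (\ref{eq:diff}) and (\ref{eq:balance}),
\begin{equation}\label{eq:dec}
\hat\theta-\theta=\E_n(W\dot u)+\E_n(\mu-\theta)+\E_n[(W\dot X-I)\mu]+\E_n[Wg(V)].
\end{equation}
Under the conditions of Lemma \ref{lem:w}, subtracting $\E_n(W\hat P)\gamma^*=0$ and using (S3) gives
\begin{equation}\label{eq:gterm}
\E_n[Wg(V)]=\E_n\big[W\big(g(V)-g(\hat V)\big)\big]+\OP(\ell K^{-s/k}).
\end{equation}
Let $\mathcal F$ be the $\sigma$-field generated by $(X_i,Z_i)_{i\le n}$. The weights $W_i$ are $\mathcal F$-measurable. For any $\mathcal F$-measurable matrices $F_i$, Assumption \ref{as:est}(1) gives
\begin{equation}\label{eq:noise}
\E\big(|\E_n(F\dot u)|^2\,\big|\,\mathcal F\big)\le B\|F\|_n^2/n .
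\end{equation}

\subsection{Convergence rates}

\begin{proof}[Proof of Result \ref{res:upper}]
By (\ref{eq:svd}) and Assumption \ref{as:tail},
$$\E(|Q^h|\,|V)\le\sqrt d\int_h^\infty\frac{\Pb(\sigma\le t|V)}{t^2}\,dt\le C\ell_n,\qquad\E|Q^h|^2\le2d\int_h^\infty\frac{\Pb(\sigma\le t)}{t^3}\,dt\le C\omega_n^2 .$$
The choice of $K$ gives $\Gamma_n\to0$ and $\omega_n^2K/n\to0$. So Lemma \ref{lem:w} applies with $\ell=\ell_n$ and $\omega=\omega_n$.

We have $W\dot X-I=(Q^h\dot X-I)+(W-Q^h)S\dot X$. Here $S\dot X=0$ if $T\ge d+2$, and $\|S\dot X\|\le h$ if $T=d+1$. Given $\mathcal F$, the expected norm of the third term in (\ref{eq:dec}) is therefore at most
$$C\,\E_n\1(\sigma\le h)+Ch\,\1(T=d+1)\,\E_n|W-Q^h|=\OP(\ell_nh^{T-d}).$$
The first term on the right of (\ref{eq:gterm}) is $\OP(\ell_n\Delta_n^{\min(s,1)})$. Hence
\begin{equation}\label{eq:main}
\hat\theta-\theta=\E_n(W\dot u)+\OP\Big(n^{-1/2}+\ell_n\big[h^{T-d}+K^{-s/k}+\Delta_n^{\min(s,1)}\big]\Big).
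\end{equation}
By (\ref{eq:noise}) and Lemma \ref{lem:w}(c), $\E_n(W\dot u)=\OP(\omega_n/\sqrt n+\ell_n/\sqrt{n\pi})$. Apart from the term in $\Delta_n$, the total error is thus of order
$$\log n\,\Big[h+(nh)^{-1/2}+\Big(\frac{\log^4n}{nh}\Big)^{s/k}\Big]\ \text{ if }T=d+1,\qquad\frac{\omega_n}{\sqrt n}+\Big(\frac{\log^4n}{n}\Big)^{s/k}\ \text{ if }T\ge d+2 .$$
Both expressions are $O(R_n)$. With observed controls, every stochastic bound above comes from Markov's inequality, with constants depending only on $B$, $s$, the dimensions and the spline degree. This gives uniformity.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Result \ref{res:rootn}]
Lemma \ref{lem:w} applies with $\ell=\omega=\pi=1$ and gives $\|W-w\|_n=\OP(\Gamma_n)$. Since $h=0$, we have $W\dot X=I$, so the third term in (\ref{eq:dec}) vanishes.

Let $\Lambda=\E(Q|V)\cM(V)^{-1}$, which is square integrable. Then $A=\E(\Lambda\cM P)$ and $G=\E(P'\cM P)$. So each row of $AG^{-1}P'$ is the projection of the corresponding row of $\Lambda$ onto the spline space, for the inner product $\langle\lambda_1,\lambda_2\rangle=\E(\lambda_1\cM\lambda_2')$. The induced norm is equivalent to the $L^2$ norm, and splines approximate every $L^2$ function as $K\to\infty$. Hence $\E|w-\tilde Q|^2\to0$. By (\ref{eq:noise}),
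$$\sqrt n\,\E_n(W\dot u)=\sqrt n\,\E_n(\tilde Q\dot u)+\oP(1).$$

With observed controls, (\ref{eq:gterm}) is $\oP(n^{-1/2})$. Otherwise, put $\Phi_n=w\,\partial g(V)/\partial V'$, which converges to $\Phi$ in $L^2$. Taylor's formula and the Cauchy--Schwarz inequality give
$$\E_n\big[W\big(g(V)-g(\hat V)\big)\big]=\E_n[\Phi_n(V-\hat V)]+\OP\big(\delta_n\Gamma_n+\delta_n\Delta_n^{\min(s-1,1)}\big)=\E_n\psi_\Phi+\oP(n^{-1/2}).$$
Substituting in (\ref{eq:dec}) yields $\sqrt n(\hat\theta-\theta)=\sqrt n\,\E_n(\mu-\theta+\tilde Q\dot u+\psi_\Phi)+\oP(1)$. The summands are i.i.d.\ and square integrable with mean zero, so the central limit theorem applies.
\end{proof}

\begin{proof}[Proof of Result \ref{res:irregular}]
The derivation of (\ref{eq:main}) remains valid for these values of $h$. Its remainder is $\oP(\omega_n/\sqrt n)$. Indeed, if $T=d+1$, then $\omega_n/\sqrt n=n^{-1/3}\sqrt{\log n}$ while $\ell_nh=n^{-1/3}$. If $T=d+2$, then $\omega_n/\sqrt n=\sqrt{\log n/n}$ while $h^2=n^{-1/2}$. The other terms are negligible by $s>k/2$ and Condition 3.

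We also have $\ell_n\Gamma_n\to0$ and $\pi^{-1/2}\le\omega_n$. So Lemma \ref{lem:w}(b) gives $\|W-w\|_n=\oP(\omega_n)$. By (\ref{eq:noise}),
$$\sqrt n\,c'(\hat\theta-\theta)=\sqrt n\,\E_n(c'w\dot u)+\oP(\omega_n).$$
Since $Q^hS=0$, the vectors $c'Q^h$ and $c'(w-Q^h)$ are orthogonal. Hence, for large $n$,
$$B\varsigma_n^2\ge\E|c'w|^2\ge\E|c'Q^h|^2\ge\omega_n^2/C .$$
By (\ref{eq:svd}) and Lemma \ref{lem:w}(a),
$$\frac{\E(c'w\dot u)^4}{n\varsigma_n^4}\le\frac{C\sup|w|^2}{n\varsigma_n^2}\le C\,\frac{h^{-2}+\ell_n^2K/\pi^2}{n\omega_n^2}\to0 .$$
Lyapunov's theorem gives the normal limit. If $T=d+2$, then $\E|w-Q^h|^2\le C$ while $\E(c'Q^h\dot u)^2\asymp\log n$. This proves the last statement.
\end{proof}

\begin{lemma}\label{lem:first}
Let $V$ be bounded. Assumptions \ref{as:est}(5) and \ref{as:first} hold in each of the following cases.
\begin{enumerate}[label=(\roman*),noitemsep,nolistsep]
\item $V=\mathcal C(X,Z;\vartheta)$ and $\hat V=\mathcal C(X,Z;\hat\vartheta)$, where $\mathcal C$ has bounded first and second derivatives in the finite-dimensional parameter $\vartheta$. The estimator $\hat\vartheta$ is $\mathcal F$-measurable and satisfies $\hat\vartheta-\vartheta=\E_n\psi(X,Z)+\oP(n^{-1/2})$, with $\E\psi=0$ and $\E|\psi|^2<\infty$. Here $\delta_n=\Delta_n=n^{-1/2}$.
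\item Each coordinate of $V$ has the form $v=x-b_0(\xi)$, where $x$ and $\xi$ are components of $(X,Z)$ and $b_0(\xi)=\E(x|\xi)$. It is estimated by the least squares residual on $L$ functions $R(\xi)$ with $\E(RR')=I$ and $|R|\le\zeta_L$, where $\zeta_LL/\sqrt n\to0$. The span of $R$ approximates $b_0$ uniformly to order $o(n^{-1/2})$, and its $L^2$ distance to any square integrable function of $\xi$ tends to zero. Here $\delta_n=\sqrt{L/n}$ and $\Delta_n=\zeta_L\sqrt{L/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taylor's formula and the law of large numbers give the claim with $\psi_\Phi=-\E(\Phi\,\partial\mathcal C/\partial\vartheta')\psi$.

(ii) By linearity we may treat one coordinate $v$ and scalar $\Phi_n$. Let $\hat\Sigma=\E_n(RR')$. Computing second moments gives
$$|\hat\Sigma-I|=\OP(\zeta_L\sqrt{L/n}),\quad|\E_n(Rv)|=\OP(\sqrt{L/n}),\quad|\E_n(\Phi_nR)-\E(\Phi_nR)|=\OP(\zeta_L/\sqrt n).$$
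Bessel's inequality gives $|\E(\Phi_nR)|\le C$. Now $v_i-\hat v_i=R_i'\hat\Sigma^{-1}\E_n(Rv)-e_i$, where $e$ is the least squares residual of the approximation error of $b_0$. Thus $\|e\|_n=o(n^{-1/2})$ and $\max_i|e_i|=\oP(\zeta_L/\sqrt n)$. The rates $\delta_n$ and $\Delta_n$ follow, and so does
$$\sqrt n\,\E_n[\Phi_n(v-\hat v)]=\sqrt n\,\E_n[\E(\Phi_nR')R\,v]+\OP(\zeta_LL/\sqrt n)+\oP(1).$$
The projection $\E(\Phi_nR')R$ converges to $\E(\Phi|\xi)$ in $L^2$. Since $v$ is bounded and $\E(v|\xi)=0$, replacing the projection by its limit changes the right side by $\oP(1)$.
\end{proof}

\section{Proof of Result \ref{res:lower}}

\subsection{The reference design}

Let $\kappa=T-d$, and let $\E_0$ denote expectation under $\Pb_0$.

\begin{lemma}\label{lem:design}
For $0<t\le1$, $\Pb_0(\sigma\le t)\asymp t^\kappa$. For unit vectors $c$ and small $h$,
$$\E_0[|c'Q|^2\1(\sigma>h)]\gtrsim\begin{cases}1/h,&\kappa=1,\\ \log(1/h),&\kappa=2,\\ 1,&\kappa\ge3.\end{cases}$$
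If $\kappa=1$, then also $\E_0[|Q_{11}|\1(\sigma>h)]\gtrsim\log(1/h)$.
\end{lemma}

\begin{proof}
Let $D_j$ be the distance from column $j$ of $\dot X$ to the span of the other columns. Then $\sigma\le D_1$ and $\sigma^{-2}\le|Q|^2=\sum_jD_j^{-2}$. Hence
$$\{D_1\le t\}\subset\{\sigma\le t\}\subset\textstyle\bigcup_j\{D_j\le\sqrt d\,t\}.$$
Given the other columns, $D_j$ is the length of the projection of column $j$ onto a subspace of dimension $m-d+1=\kappa$. By Fubini's theorem, the volume of $\{D_j\le t\}$ inside any fixed ball is $O(t^\kappa)$. Inside the unit ball it is also at least $t^\kappa/C$, as one sees by restricting both column $j$ and the matrix of the other columns to have norm at most $1/2$. This proves the first claim.

It follows that there is a constant $a>1$ with $\Pb_0(t<\sigma\le at)\ge t^\kappa$ whenever $at\le1$. Summing over $t=h,ah,a^2h,\dots$ gives $\E_0[\sigma^{-\kappa}\1(\sigma>h)]\gtrsim\log(1/h)$. For $\kappa=1$, the first interval alone gives $\E_0[\sigma^{-2}\1(\sigma>h)]\gtrsim1/h$.

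The law of $\dot X$ is invariant under multiplication by orthogonal matrices on either side. Therefore $\E_0(|c'Q|^2|\sigma)=\E_0(|Q|^2|\sigma)/d\ge\sigma^{-2}/d$, which proves the second claim.

Let $\kappa=1$, and condition on the singular values $\sigma_1\ge\dots\ge\sigma_d=\sigma$. By invariance, $Q_{11}$ has the law of $\sum_jU_j\tilde U_j/\sigma_j$, where $U$ and $\tilde U$ are independent and uniform on the unit sphere. This law is unchanged when the sign of $U_d$ is reversed. Since $|x+z|+|x-z|\ge2|z|$, we get $\E_0(|Q_{11}|\,|\sigma)\ge\E|U_d\tilde U_d|/\sigma$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Result \ref{res:lower}(i)]
By orthogonal invariance, $\E_0M^t=(\E_0\tr M^t/m)I$. If $\kappa\ge2$, then $\tr M\ge1$. If $\kappa=1$, then $\1(\sigma\le t)\le\tr M^t\le d\,\1(\sigma\le t)$. On $\cP$, the conditional density of $\dot X$ given $V$, relative to $\Pb_0$, lies in $[B^{-2},B^2]$. By Lemma \ref{lem:design}, Assumptions \ref{as:est} and \ref{as:tail} therefore hold on $\cP$ with a common constant, and Result \ref{res:upper} applies.
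\end{proof}

\subsection{A family of distributions}

We build members of $\cP$ from three ingredients: a density $\mathsf f(\dot X,V)\in[1/4,4]$ with respect to $\Pb_0$; a function $\beta(\dot X,V)$ with $|\beta|\le1$; and a function $g$ with $\E\,g(V)=0$ and H\"older-$s$ norm at most $B$. We require that $r=\dot X\beta+g(V)$ satisfy $|r|\le1/m$.

Given $(\dot X,V)$, let $\dot y$ take each value $z\in\{\pm\e_1,\dots,\pm\e_m\}$ with probability $(1+m\,z'r)/(2m)$. Its conditional mean is $r$. Set
$$Z=V,\quad x_1=0,\quad\alpha=0,\quad\mu=\beta,\quad\dot u=\dot y-r,\quad\epsilon_t=\sum_{j<t}(g_j(V)+\dot u_j).$$
The resulting distribution belongs to $\cP$. An observation is equivalent to $(\dot y,\dot X,V)$. Its density, relative to the product of the uniform law on $\{\pm\e_l\}$ and $\Pb_0$, is
\begin{equation}\label{eq:lik}
\mathsf f\cdot(1+m\,\dot y'r).
\end{equation}

Fix a smooth function $\phi$ with support in the interior of $[0,\frac12]\times[0,1]^{k-1}$, such that $|\phi|\le1$, $\int\phi=0$ and $\int\phi^2>0$. We repeatedly use that $\dot X\mapsto-\dot X$ preserves $\Pb_0$ and $\sigma$, and reverses the sign of $Q_{11}$.

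\subsection{Lower bound for $s>k/2$}

\begin{proof}[Proof of Result \ref{res:lower}(ii)]
We compare $(\mathsf f,0,0)$, for which $\theta=0$, with an alternative $(\mathsf f,\beta,g)$. By (\ref{eq:lik}), the $\chi^2$ divergence between the two samples is $(1+m\E|r|^2)^n-1$. If $mn\E|r|^2\le1/2$, it is less than one, and the total variation distance is at most $1/2$. Under one of the two distributions, any estimator then errs by at least half the distance between the two APEs with probability at least $1/4$.

\emph{Case $T\ge d+2$.} Let $h=n^{-1/4}$, $\mathcal J=\E_0[|\e_1'Q|^2\1(\sigma>h)]$ and $\lambda=(2mn\mathcal J)^{-1/2}$. Take
$$\mathsf f=1,\qquad g=0,\qquad\beta=\lambda(\dot X'\dot X)^{-1}\e_1\1(\sigma>h).$$
Since $|\dot X|\le1$, we have $|\e_1'Q|\ge1$, so $\mathcal J\ge1/2$ for large $n$. Hence $|\beta|\le\lambda/h^2\le1$. Also $r=\lambda Q'\e_1\1(\sigma>h)$, so $|r|\le\lambda/h\to0$ and $mn\E|r|^2=1/2$. The first coordinate of the APE is $\theta_1=\lambda\mathcal J=\sqrt{\mathcal J/(2mn)}$. By Lemma \ref{lem:design}, $\theta_1\gtrsim R_n$.

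\emph{Case $T=d+1$.} Let $\lambda=c_1n^{-1/3}$. Take
$$\mathsf f=1+\tfrac12\phi(V)\sgn Q_{11},\qquad g=\lambda\phi\,\e_1,\qquad\beta=-Qg(V)\1(\sigma>\lambda).$$
Then $V$ is uniform, so $\E\,g(V)=0$. We have $|\beta|\le1$ and $r=g(V)\1(\sigma\le\lambda)$. Thus $\E|r|^2\le C\lambda^3\le1/(2mn)$ if $c_1$ is small enough. By symmetry and Lemma \ref{lem:design},
$$|\theta_1|=\frac\lambda2\Big(\int\phi^2\Big)\E_0[|Q_{11}|\1(\sigma>\lambda)]\gtrsim n^{-1/3}\log n .\qedhere$$
\end{proof}

\subsection{Lower bound for $s\le k/2$}

\begin{proof}[Proof of Result \ref{res:lower}(iii)]
Fix $\gamma>0$. Let $J=\lceil n^{(1+\gamma)/k}\rceil$ if $T\ge d+2$, and $J=\lceil n^{(1+\gamma)/(s+k)}\rceil$ if $T=d+1$. Partition $[0,1]^k$ into $J^k$ equal cubes, and let $\phi_j$ be $\phi$ rescaled to cube $j$. Split each cube in two along the first coordinate. Call the half that supports $\phi_j$ \emph{active} and the other half \emph{passive}. Let $\lambda=c_1J^{-s}$, with $c_1$ so small that $\lambda\sum_j\phi_j\zeta_j$ has H\"older-$s$ norm at most $B$ for all unit vectors $\zeta_j$ and all $J$.

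\emph{Step 1: the distributions.} Cube $j$ has a mass parameter $\tau_j\in[\frac12,\frac32]$ and a sign $\eta_j\in\{\pm1\}$.

If $T\ge d+2$, it also has a direction $\zeta_j\in\{\pm\e_1,\dots,\pm\e_m\}$. For $V$ in cube $j$, set
$$g=\lambda\phi_j\zeta_j,\qquad\beta=-\frac{\eta_j\lambda\phi_j^2}{2m}\,\e_1,\qquad
\mathsf f=\begin{cases}\tau_j\big(1+\frac12\eta_j\phi_j\,\zeta_j'\dot X\e_1\big)&\text{on the active half},\\ 2-\tau_j&\text{on the passive half}.\end{cases}$$
Define \emph{block} $j$ as the event that $V$ lies in cube $j$, and put $l_0=1$.

If $T=d+1$, set for $V$ in cube $j$
$$g=\eta_j\lambda\phi_j\e_1,\qquad\beta=-Qg\,\1(\sigma>\lambda),\qquad
\mathsf f=\begin{cases}1+\frac12\phi_j\sgn Q_{11}&\text{if }\sigma>\lambda,\\ \tau_j&\text{if }\sigma\le\lambda,\text{ on the active half},\\ 2-\tau_j&\text{if }\sigma\le\lambda,\text{ on the passive half}.\end{cases}$$
Define block $j$ as the event that $V$ lies in cube $j$ and $\sigma\le\lambda$, and put $l_0=0$.

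In both cases $\mathsf f\in[1/4,9/4]$ integrates to one. The density of $V$ is constant on each half cube, so $\E\,g(V)=0$. For large $n$ we have $|\beta|\le1$ and $|r|\le1/m$, so all these distributions belong to $\cP$. Outside the blocks, the density (\ref{eq:lik}) does not depend on the parameters. Neither does the probability $\mathsf p$ of a block, which is $J^{-k}$ in the first case and $J^{-k}\Pb_0(\sigma\le\lambda)$ in the second. In both cases $n\mathsf p\le Cn^{-\gamma}$. Direct integration gives
\begin{equation}\label{eq:sep}
\theta_1=-\lambda\,a_n\,J^{-k}\sum_j\eta_j\tau_j^{l_0},
\end{equation}
where $a_n=\frac1{2m}\int\phi^2$ in the first case and $a_n=\frac12(\int\phi^2)\,\E_0[|Q_{11}|\1(\sigma>\lambda)]$ in the second. Thus $a_n$ is bounded away from zero.

\emph{Step 2: the priors.} Fix an integer $L\ge1$ so large that $J^k(n\mathsf p)^{L+1}\to0$. Choose $L+1$ distinct points in $[\frac12,\frac32]$. Since the Vandermonde matrix is invertible, there is a signed measure $\nu$ on these points such that $|\nu|$ is a probability measure and
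$$\int\tau^{l_0}d\nu>0,\qquad\int\tau^ld\nu=0\quad\text{for }l_0<l\le L .$$
The measure $\nu$ does not depend on $n$. We define two priors, labelled $+$ and $-$. Under both, the cubes are independent, $\tau_j$ has law $|\nu|$, and $\zeta_j$ is uniform and independent of $\tau_j$. Under the prior $\pm$, we set $\eta_j=\pm\sgn\nu(\{\tau_j\})$.

The prior mean of $\eta_j\tau_j^{l_0}$ is $\pm\int\tau^{l_0}d\nu$. By (\ref{eq:sep}) and Chebyshev's inequality, there is $c_2>0$ such that, with prior probability tending to one, $\theta_1\le-c_2\lambda$ under $+$ and $\theta_1\ge c_2\lambda$ under $-$.

\emph{Step 3: the two mixtures are close.} Under either prior, the marginal density of the sample is a product of one factor per block and a factor common to both priors. Consider a block with $l$ observations in the active half and $l'$ in the passive half. The function $r$ does not depend on $\tau_j$, and it vanishes on the passive half. So, after averaging over $\zeta_j$ where present, the likelihood of this block has the form
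$$\tau_j^l(2-\tau_j)^{l'}F(\eta_j),$$
where $F$ depends on the observations but not on $\tau_j$. The factors of this block under the two priors therefore differ by
\begin{equation}\label{eq:factor}
\big(F(1)-F(-1)\big)\int\tau^l(2-\tau)^{l'}d\nu(\tau).
\end{equation}

We claim that (\ref{eq:factor}) vanishes whenever $l+l'\le L$. If $l>l_0$, the integrand contains only powers of $\tau$ between $l_0+1$ and $L$, so the integral is zero. If $l=0$, then $F=1$. The only remaining case is $l=1$ with $T\ge d+2$. Since $\E\zeta_j=0$ and $\E\zeta_j\zeta_j'=I/m$, averaging over $\zeta_j$ gives $\E_\zeta\mathsf f=\tau_j$ and
$$\E_\zeta(\mathsf f\,r)=\tau_j\Big(\dot X\beta+\frac{\eta_j\lambda\phi_j^2}{2m}\dot X\e_1\Big)=0 .$$
By (\ref{eq:lik}), again $F=1$. This proves the claim.

The two marginal densities thus coincide unless some block contains more than $L$ observations. Under either mixture this event has probability at most $J^k(n\mathsf p)^{L+1}\to0$. So the total variation distance between the mixtures tends to zero.

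\emph{Step 4: conclusion.} Let $\tilde\theta$ be any estimator. The probability of $\tilde\theta_1\ge0$ under the mixture $+$ and that of $\tilde\theta_1<0$ under the mixture $-$ sum to at least $1-o(1)$. By Step 2,
$$\sup_{\Pb\in\cP}\Pb(|\tilde\theta-\theta|\ge c_2\lambda)\ge\tfrac12-o(1),$$
uniformly over estimators. Finally, $\lambda\asymp n^{-(1+\gamma)s/k}$ if $T\ge d+2$, and $\lambda\asymp n^{-(1+\gamma)s/(s+k)}$ if $T=d+1$. Since $s/k\le1/2$, we have $c_2\lambda\ge n^{-\gamma}R_n$ for large $n$.
\end{proof}

\end{document}
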